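# The Cross Closure and the Mixed-Integer Split Closure of a Strictly Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dadush, Dey and Vielma proved that, when all variables are integer, finitely many disjunctions define the split closure of a strictly convex body. We prove the same for the cross closure, which imposes two split disjunctions at once, and show that it fails for $t$ disjunctions at once for every $t\ge3$. We also extend their theorem to the intersection of a strictly convex body with a rational polyhedron. In the pure integer case this needs no further assumption. With $p\ge2$ integer variables and some continuous variables, we prove it under a transversality condition, provided that the modulus of convexity satisfies $\omega(r)/r^{2+1/(p-1)}\to\infty$ as $r\to0$. The exponent is best possible, and transversality cannot be dropped.

*Keywords:* Split Closure, Cross Closure, Mixed-Integer Convex Programming

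## 1. Introduction

A disjunctive cut strengthens a convex relaxation by deleting a region without feasible points and taking the convex hull of what remains. The usual families of disjunctions are infinite, so a basic question is whether finitely many members are as strong as the whole family.

Write points of $\mathbb R^n$ as $w=(x,y)\in\mathbb R^p\times\mathbb R^{n-p}$, and let $M=\mathbb Z^p\times\mathbb R^{n-p}$. The pure integer case is $p=n$. Call an affine function *integral* if it has the form $\varphi(x,y)=\langle\pi,x\rangle-\pi_0$ with $(\pi,\pi_0)\in\mathbb Z^p\times\mathbb Z$. Its *strip* $S_\varphi=\{0<\varphi<1\}$ contains no point of $M$.

**Definition 1.1.** *For a compact convex set $K$ and integral functions $\varphi_1,\dots,\varphi_t$, let*
$$K^{\varphi_1,\dots,\varphi_t}=\operatorname{conv}\big(K\setminus(S_{\varphi_1}\cup\dots\cup S_{\varphi_t})\big).$$
*The $t$-branch split closure of $K$ is the intersection of all these hulls. It is finitely defined if it is the intersection of finitely many of them. For $t=1$ it is the split closure $SC(K)$, and for $t=2$ it is the cross closure.*

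Multi-branch splits are due to Li and Richard [11]. For rational polyhedra, the closure is a polyhedron by results of Cook, Kannan and Schrijver [4] for $t=1$ (see also Averkov [1]), and of Dash, Günlük and Morán for $t=2$ [9] and for all $t$ [10].

Less is known for nonlinear sets. A convex set is *strictly convex* if the open segment between any two of its points lies in its relative interior. It is a *body* if it is compact and full dimensional. Dadush, Dey and Vielma [6] proved that, for $p=n$, the split closure of a compact strictly convex set with rational affine hull is finitely defined. They left open the extension to intersections with rational polyhedra. It has since been shown that the Chvátal-Gomory closure of every compact convex set is a polytope [7, 3], and that the split closure of a convex set commutes with passing to faces [5]. Neither result gives finiteness of split closures.

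We extend the theorem of [6] in two directions and find a sharp limit in each. The first direction is to strengthen the disjunctions.

**Theorem 1.2.** *Let $p=n$, and let $C$ be a compact strictly convex set with rational affine hull. Then the cross closure of $C$ is finitely defined.*

The second is to allow linear constraints and continuous variables.

**Definition 1.3.** *Let $C$ be a strictly convex body. The depth of $w\in C$ is $\rho(w)=\operatorname{dist}(w,\operatorname{bd}C)$. The modulus of convexity of $C$ is*
$$\omega(r)=\inf\{\rho((a+b)/2): a,b\in C,\ \|a-b\|\ge r\}.$$
*We say that $C$ is transversal to a polyhedron $P$ if, for every face $G$ of $P$ (including $P$) and every $z\in\mathbb Z^p$, the set $G\cap\{x=z\}$ either misses $C$ or meets $\operatorname{int}C$.*

By compactness, $\omega(r)>0$ for $r>0$. For $p\ge2$ put
$$\sigma=2+\frac1{p-1}.$$
The case $p=1$ is trivial, since every strip then lies in a strip with $\pi=1$.

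**Theorem 1.4.** *Let $C$ be a strictly convex body and $P$ a rational polyhedron. Then $SC(C\cap P)$ is finitely defined in each of the following cases.*

*(a) $p=n$.*

*(b) $2\le p<n$, $C$ is transversal to $P$, and $\omega(r)/r^\sigma\to\infty$ as $r\to0$.*

Part (a) is the extension left open in [6, Section 4]. Part (b) asks for neither smoothness nor rationality of $C$. The next result shows that Theorems 1.2 and 1.4(b) are sharp.

**Theorem 1.5.**

*(a) For every $t\ge3$ there is a strictly convex body, with $p=n=t+2$ and given by one rational quartic inequality, whose $t$-branch split closure is not finitely defined.*

*(b) For every $p\ge2$ there is a strictly convex body in $\mathbb R^{p+2}$, transversal to $P=\mathbb R^{p+2}$ and with $\liminf_{r\to0}\omega(r)/r^\sigma>0$, whose split closure is not finitely defined.*

*(c) For every $p\ge2$ there is a Euclidean ball in $\mathbb R^{p+1}$ whose split closure is not finitely defined.*

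Transversality is a mild condition, as the following consequence shows.

**Corollary 1.6.** *Let $f:\mathbb R^n\to\mathbb R$ be strongly convex and $P$ a rational polyhedron. In any bounded interval, there are only finitely many $\lambda$ for which the split closure of $P\cap\{f\le\lambda\}$ is not finitely defined.*

Indeed, for $\lambda\le\min f$ the set has at most one point. For larger $\lambda$, strong convexity and local Lipschitz continuity show that $\{f\le\lambda\}$ has $\liminf_{r\to0}\omega(r)/r^2>0$. Transversality fails only if $\lambda$ is the minimum of $f$ on some $G\cap\{x=z\}$, and only finitely many such minima lie below a given bound.

The proof of Theorem 1.2 follows [6] in testing the vertices of a Chvátal-Gomory closure, and [9] in first confining one of the two splits to a finite list. The proof of Theorem 1.4 adapts the bounding of multipliers used for polyhedra by Dash, Günlük and Lodi [8]. It also uses Diophantine approximation of normal vectors, as in the work on Chvátal-Gomory closures [7, 3]. The new step is to pay for the approximation error with the curvature of $C$.

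## 2. Proof of Theorem 1.2

In this section $p=n$. We use Theorem 1.4(a), which is proved independently in Section 3. Throughout the paper, $\|g\|$ denotes the norm of the gradient of an affine function $g$. An *exposed face* is the set of maximizers of a nonzero linear function.

**Theorem 2.1** ([7]; see also [3])**.** *Let $H$ be a nonempty compact convex set, and let $\mathrm{CGC}(H)$ be defined by the inequalities $\langle\pi,x\rangle\le\lfloor\max_{a\in H}\langle\pi,a\rangle\rfloor$, $\pi\in\mathbb Z^n$. Finitely many of these inequalities suffice, so $\mathrm{CGC}(H)$ is a rational polytope contained in $H$. Moreover, $\mathrm{CGC}(H)\cap F=\mathrm{CGC}(F)$ for every exposed face $F$ of $H$.*

**Lemma 2.2.** *If all exposed faces of $H$ have dimension at most one, then every vertex of $\mathrm{CGC}(H)$ lies in $\mathbb Z^n\cup\operatorname{int}H$.*

*Proof.* Suppose that a vertex $v\notin\mathbb Z^n$ lies in an exposed face $F$. Then $v$ is rational and belongs to $\mathrm{CGC}(F)$. In particular $\mathrm{CGC}(F)\neq\emptyset$, so no strip contains $F$.

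Suppose that $F$ is a segment whose direction $d$ is not a multiple of a rational vector. Choose $j$ with $v_j\notin\mathbb Z$ and a positive integer $N$ with $Nv\in\mathbb Z^n$. As $\pi$ ranges over $e_j+N\mathbb Z^n$, the fractional part of $\langle\pi,v\rangle$ is a nonzero constant, while the values $\langle\pi,d\rangle$ are dense in $\mathbb R$. Making $\langle\pi,d\rangle$ small gives a strip containing $F$, a contradiction.

Thus $\operatorname{aff}F$ is rational. Since it lies in no strip, it contains an integer point by the integer Farkas lemma [14], and so it is a line. Some integral function maps the integer points of this line bijectively onto $\mathbb Z$. Rounding its bounds on $F$ gives $v\in\operatorname{conv}(F\cap\mathbb Z^n)$. As $F\cap\mathbb Z^n\subseteq\mathrm{CGC}(H)$, the point $v$ is not a vertex. □

The next lemma is a version of [6, Lemma 2.5] for several strips.

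**Lemma 2.3.** *For each $k\ge1$ there is $c_k>0$ with the following property. Let $D$ be a closed $k$-dimensional ball with center $w$ and radius $r$. If $t$ strips each have width less than $c_kr/t$ within $\operatorname{aff}D$, then $w$ is in the convex hull of the part of $D$ outside them.*

*Proof.* Otherwise, by separation, the strips cover half of $D$. Half of $D$ has volume proportional to $r^k$, whereas a strip of width $\gamma$ covers volume at most a constant times $\gamma r^{k-1}$. □

*Proof of Theorem 1.2.* We reduce to the full dimensional case as in [6]. If $\operatorname{aff}C$ has no integer point, one strip contains $C$. Otherwise a unimodular affine map takes $\operatorname{aff}C$ to $\mathbb R^k\times\{0\}$, and we may work in $\mathbb R^k$. So let $C$ be a strictly convex body.

Call a set *finitely implied* if it contains an intersection of finitely many hulls $C^{\varphi,\psi}$. The polytope $T=\mathrm{CGC}(C)$ is finitely implied, because each of its inequalities follows from one split. A point of $T\cap\operatorname{bd}C$ is extreme in $C$, hence a vertex of $T$. So Lemma 2.2 gives
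$$T\subseteq\mathbb Z^n\cup\operatorname{int}C.\tag{1}$$

Integer points of $C$ belong to every hull. Applying Lemma 2.3 to the other vertices of $T$, we find $N$ such that $T\subseteq C^{\varphi,\psi}$ whenever $\|\varphi\|,\|\psi\|>N$. The functions with $\|\varphi\|\le N$ give only finitely many sets $C\setminus S_\varphi$. It therefore suffices to fix $\varphi$ and prove that $\bigcap_\psi C^{\varphi,\psi}$ is finitely implied. For the same reason, we may disregard all $\psi$ of norm below any fixed bound.

Let $K_0=C\cap\{\varphi\le0\}$ and $K_1=C\cap\{\varphi\ge1\}$. By strict convexity, each is empty, a single point or full dimensional. If one is empty, apply Theorem 1.4(a) to the other. If both are single points, there are only finitely many hulls. So assume that $K_0$ is full dimensional and $K_1\ne\emptyset$, replacing $\varphi$ by $1-\varphi$ if necessary. We divide the functions $\psi$ into two classes.

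*Class 1: $K_1$ is full dimensional, or is a point outside $S_\psi$.* Let $H=\operatorname{conv}(K_0\cup K_1)$, and let $F$ be the face of $H$ exposed by a linear function $g$. If $F$ contained two points of $K_0$, then $g$ would attain its maximum over $K_0$ at a point of $\operatorname{int}C$. The gradient of $g$ would then be a positive multiple of that of $\varphi$, and $g$ would be larger on $K_1$, a contradiction. The same argument applies to $K_1$. Hence $F$ is a point or a segment.

The polytope $\mathrm{CGC}(H)$ is finitely implied, since each of its inequalities is valid for a hull of the form $C^{\varphi,\chi}$. By Lemma 2.2, each of its noninteger vertices lies in $\operatorname{int}H$. Such a vertex is a convex combination of a relative interior point of $K_0$ and one of $K_1$ [12, Theorem 6.9]. For $\psi$ in this class of large norm, both points lie in $C^{\varphi,\psi}$, by Lemma 2.3 or by the definition of the class. Thus $\mathrm{CGC}(H)\subseteq C^{\varphi,\psi}$ for all such $\psi$.

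*Class 2: $K_1=\{a\}\subseteq S_\psi$.* Here $C^{\varphi,\psi}=K_0^\psi\subseteq\{\varphi\le0\}$. So if this class is nonempty, the polytope $T'=T\cap\{\varphi\le0\}$ is finitely implied. Let $v$ be a vertex of $T'$. If $v\notin S_\psi$, then $v\in K_0^\psi$. Suppose that $v\in S_\psi$, so that $v\in\operatorname{int}C$ by (1).

If $\varphi(v)<0$, Lemma 2.3 gives $v\in K_0^\psi$ for large $\|\psi\|$. If $\varphi(v)=0$, then $a-v$ is not parallel to the hyperplane $\{\varphi=0\}$, and $|\psi(a)-\psi(v)|<1$. Hence, when $\|\psi\|$ is large, so is the component of its gradient along that hyperplane. Lemma 2.3, applied within the hyperplane, again gives $v\in K_0^\psi$. Thus $T'\subseteq C^{\varphi,\psi}$ for all $\psi$ in this class of large norm. □

## 3. Proof of Theorem 1.4

Let $K=C\cap P$, and write $P=\{s_1\ge0,\dots,s_m\ge0\}$, where the $s_j$ are affine with integer coefficients. If $P$ misses $\operatorname{int}C$, then $K$ has at most one point and the theorem is clear. We assume from now on that $P$ meets $\operatorname{int}C$.

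The depth $\rho$ is concave on $C$. If an affine function $c$ is nonnegative on $C$, then
$$c(w)\ge\|c\|\rho(w)\qquad(w\in C).\tag{2}$$

We use split cuts in their mixed-integer rounding form.

**Lemma 3.1.** *Let $\varphi$ be integral and $0<\beta<1$. Let $g,g'$ be affine and nonnegative on $K$, with $g-g'=\varphi-\beta$. Then*
$$\ell:=g-(1-\beta)\varphi=g'-\beta(1-\varphi)$$
*is nonnegative on $K^\varphi$. If $w\in K$ and $\ell(w)<0$, then $g(w)<\varphi(w)<1$ and $g(w)+g'(w)<1$.*

*Proof.* Use the first expression where $\varphi\le0$ and the second where $\varphi\ge1$. If $\ell(w)<0$, then $0\le g(w)<(1-\beta)\varphi(w)$ and $0\le g'(w)<\beta(1-\varphi(w))$, which give the other claims. □

**Definition 3.2.** *A certificate consists of an integral $\varphi$, a number $\beta\in(0,1)$, a vector $u\in\mathbb R^m$, and affine functions $c,c'$ nonnegative on $C$, such that*
$$\varphi-\beta=\sum_ju_js_j+c-c'.$$
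*Its cut is the function $\ell$ of Lemma 3.1 for $g=\sum_ju_j^+s_j+c$ and $g'=\sum_ju_j^-s_j+c'$, where $u_j^\pm=\max\{\pm u_j,0\}$.*

**Lemma 3.3.** *There is a constant $\Gamma$ such that every $w\in K\setminus SC(K)$ has a certificate with $\ell(w)<0$ and*
$$\|\varphi\|\le\Gamma(1+\|c\|+\|c'\|).\tag{3}$$

The proof is given in Appendix A. By (2) and Lemma 3.1, a certificate satisfying (3) has the following property:
$$a\in K\cap\operatorname{int}C\ \text{ and }\ \ell(a)<0\quad\Longrightarrow\quad\|\varphi\|\le\Gamma(1+1/\rho(a)).\tag{4}$$

**Lemma 3.4.** *There is $\kappa\in(0,1]$ such that $\rho(w)\ge\kappa\operatorname{dist}(w,M)$ whenever $w\in K^\varphi$ for all integral $\varphi$ with $\|\varphi\|=1$.*

*Proof.* Let $\tau=\max_j\operatorname{dist}(x_j,\mathbb Z)$. Then $\operatorname{dist}(w,M)/\sqrt p\le\tau\le1/2$, and we may assume $\tau>0$. The split on a maximizing coordinate gives $w=(1-\tau)a+\tau b$ with $a,b\in K$ and $\|a-b\|\ge1$. Since $w=(1-2\tau)a+2\tau\frac{a+b}2$, concavity gives $\rho(w)\ge2\tau\omega(1)$. □

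The last lemma shows that curvature lets us tilt a valid inequality at small cost.

**Lemma 3.5.** *Let $c,A$ be affine, with $c\ge0$ on $C$. Let $w\in C$ and $r>0$. If $r\|A\|+2c(w)\le2\|c\|\omega(r)$, then $c+A\ge A(w)-r\|A\|$ on $C$.*

*Proof.* This is clear within distance $r$ of $w$. If $a\in C$ and $\|a-w\|=r$, then (2) at the midpoint gives $c(a)+c(w)\ge2\|c\|\omega(r)$. Hence $c(a)-c(w)\ge r\|A\|$, and $c+A$ is nondecreasing along the ray from $w$ through $a$. This covers the remaining points of $C$. □

*Proof of Theorem 1.4.* Suppose that $SC(K)$ is not finitely defined. For each $i\ge1$ there are only finitely many sets $K^\varphi$ with $\|\varphi\|\le i$, so their intersection contains a point $w_i=(x_i,y_i)\notin SC(K)$. Choose a certificate for $w_i$ by Lemma 3.3. Its function $\varphi_i$ has $\|\varphi_i\|>i$.

Pass to a subsequence along which $w_i$ converges. By (4), $\rho(w_i)\to0$. By Lemma 3.4, the limit lies in $K\cap M\cap\operatorname{bd}C$. Translate it to the origin. This preserves integral functions, and we will no longer use the integrality of the coefficients of the $s_j$. For large $i$,
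$$\rho(w_i)\ge\kappa\|x_i\|>0.\tag{5}$$

*Part (a).* Here $w_i=x_i$, and we may assume that $w_i/\|w_i\|\to d$. By (2) and (5), $\langle\nu,d\rangle\ge\kappa$ for every inner unit normal $\nu$ of $C$ at $0$. So the ray through $d$ cannot be separated from $\operatorname{int}C$, and $rd\in\operatorname{int}C$ for all small $r>0$.

Fix such an $r$, small enough that $P$ agrees with a cone within distance $r$ of $0$. For large $i$, the points $a_i=rw_i/\|w_i\|$ lie in $K$ and have depth bounded away from zero. The cut $\ell_i$ is nonnegative at the integer point $0$ and negative at $w_i\in[0,a_i]$. Hence $\ell_i(a_i)<0$, and (4) bounds $\|\varphi_i\|$, a contradiction.

*Part (b).* We drop the index $i$; all limits are as $i\to\infty$. Let $\pi$ be the coefficient vector of $\varphi$. Replacing $(\varphi,\beta,u,c,c')$ by $(1-\varphi,1-\beta,-u,c',c)$ leaves the cut unchanged, so we may assume that the integer $\varphi(0)$ is at most $0$. Lemma 3.1 then gives
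$$g(w)<\langle\pi,x\rangle,\qquad g(w)+g'(w)<1.\tag{6}$$
We will construct a split of bounded norm that cuts off $w$.

*Step 1: both $c$ and $c'$ are large.* Let $J=\{j:s_j(0)=0\}$. Transversality gives a point $v=(0,v_y)\in\operatorname{int}C$ with $s_j(v)=0$ for $j\in J$. By (6), $|u_j|s_j(w)<1$, so $u_j$ is bounded for $j\notin J$. Taking the derivative along $v$ in Definition 3.2 gives
$$\langle\nabla c,v\rangle=\langle\nabla c',v\rangle+O(1).$$
By (2) and (6), for large $i$,
$$\rho(w+v)\|c\|-1\le c(w+v)-c(w)=\langle\nabla c,v\rangle\le\|v\|\|c\|,$$
and likewise for $c'$. Since $\rho(w+v)\to\rho(v)>0$, the numbers $1+\|c\|$ and $1+\|c'\|$ are within a constant factor of each other. By (3) and $\|\pi\|\to\infty$, there is $\theta\in(0,1]$ such that, for large $i$,
$$\|c\|,\|c'\|\ge\theta\|\pi\|.\tag{7}$$

*Step 2: approximating $\pi$.* For integers $k\ge1$ put
$$r_k=\frac{\kappa}{8\sqrt p\,k},\qquad\gamma_k=\frac{\theta k\min\{\omega(r_k),r_k^2\}}{2r_k}.$$
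Then $0<\gamma_k\le\theta/16$, and the hypothesis on $\omega$ gives $\gamma_kk^{1/(p-1)}\to\infty$. Hence we can fix an integer $Q\ge2$, independent of $i$, such that
$$\sqrt p/Q\le\kappa\gamma_k/2\qquad(1\le k\le Q^{p-1}).\tag{8}$$
Indeed, for $k$ beyond a fixed threshold this follows from $1/Q\le k^{-1/(p-1)}$. For the finitely many smaller $k$ it holds once $Q$ is large.

Dirichlet's theorem [13, Chapter II] states that for any $p-1$ reals there is an integer $1\le k\le Q^{p-1}$ such that $k$ times each of them is within $1/Q$ of an integer. Apply it to the coordinates of $\pi/\|\pi\|_\infty$, omitting one that equals $\pm1$. Put $\lambda=k/\|\pi\|_\infty$, $r=r_k$ and $\gamma=\gamma_k$, and round $\lambda\pi$ to a nearest $\bar\pi\in\mathbb Z^p$. Then $\lambda\to0$, and by (7) and (8),
$$\|\bar\pi\|\le\sqrt p\,k,\qquad\|\bar\pi-\lambda\pi\|\le\kappa\gamma/2,\qquad\lambda\|c\|,\ \lambda\|c'\|\ge\theta k.\tag{9}$$
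Note that $k$, $r$ and $\gamma$ range over a fixed finite set of positive values.

*Step 3: the new cut.* Let $\bar\varphi$ be the integral linear function with coefficient vector $\bar\pi$, and let
$$\bar g=\lambda g-\gamma c/\|c\|.$$
This is nonnegative on $K$ because $\gamma\le\lambda\|c\|$. We have $\bar g-\bar\varphi=\lambda g'+A$, where
$$A=\lambda(\varphi-\beta)-\bar\varphi-\gamma c/\|c\|.$$
By (9), $\|A\|\le2\gamma$. Also $A(w)\to0$, since $\lambda\to0$, $0<\varphi(w)<1$, $x\to0$ and $0\le c(w)/\|c\|\le1/\|c\|$.

Now $r\|A\|\le2\gamma r\le\lambda\|c'\|\omega(r)$ and $\lambda c'(w)\to0$. So Lemma 3.5 applies to $\lambda c'$ and $A$ for large $i$. With $\bar\beta=2\gamma r+|A(w)|$, it shows that $\lambda c'+A+\bar\beta\ge0$ on $C$. Therefore $\bar g':=\bar g-\bar\varphi+\bar\beta$ is nonnegative on $K$. For large $i$ we also have $0<\bar\beta<1$ and
$$\bar\beta\sqrt p\,k=\kappa\gamma/4+o(1)\le\kappa\gamma/2.$$

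By Lemma 3.1, $\bar g-(1-\bar\beta)\bar\varphi\ge0$ on $K^{\bar\varphi}$. But (2), (5), (6) and (9) give
$$\begin{aligned}\bar g(w)-(1-\bar\beta)\bar\varphi(w)&<\langle\lambda\pi-\bar\pi,x\rangle-\kappa\gamma\|x\|+\bar\beta\langle\bar\pi,x\rangle\\&\le\left(\frac{\kappa\gamma}2-\kappa\gamma+\frac{\kappa\gamma}2\right)\|x\|=0.\end{aligned}$$
So $w\notin K^{\bar\varphi}$, although $\|\bar\varphi\|\le\sqrt p\,Q^{p-1}$. For large $i$ this contradicts the choice of $w_i$. □

## 4. Examples of Closures That Are Not Finitely Defined

The three examples below prove Theorem 1.5. Each uses a one-parameter family of curves. Any finite list of disjunctions retains the initial part of one of the curves, and a further disjunction cuts that part off.

**Example 4.1** (three or more branches)**.** Let $t\ge3$ and $d=t-1$. Use coordinates $(\xi,\eta,h)\in\mathbb R^d\times\mathbb R^2\times\mathbb R$, all integer. Let $b=(5/2,5/2)$, $q(\xi)=\sum_j\xi_j(\xi_j-1)$ and
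$$C=\{F\le0\},\qquad F=Bq(\xi)+\|\eta-\xi_1\xi_2b\|^2+h^2-2h,$$
where $B$ is a large integer depending only on $t$.

The set $C$ lies inside an open box on which $\xi=O(1)$ and $(\eta,h)=O(\sqrt B)$. The second derivative of $F$ in the direction $(\dot\xi,\dot\eta,\dot h)$ is
$$2B\|\dot\xi\|^2+2\|\dot\eta-(\xi_1\dot\xi_2+\xi_2\dot\xi_1)b\|^2+2\dot h^2-4\dot\xi_1\dot\xi_2\langle\eta-\xi_1\xi_2b,b\rangle.$$
On the box, the last term is $O(\sqrt B)\|\dot\xi\|^2$. So for large $B$ the function $F$ is strictly convex there, and $C$ is a strictly convex body.

Let $e=b/\|b\|$ and $\xi^*=(\frac13,\frac13,\frac12,\dots,\frac12)$. For $0<\mu<3/2$ consider the curve
$$w(\varepsilon)=(\xi^*,\varepsilon e,\mu\varepsilon^2),\qquad\varepsilon>0.$$

*Claim 1. For every hull $H=C^{\varphi_1,\dots,\varphi_t}$ there is $\mu_0<3/2$ such that, for each $\mu\in(\mu_0,3/2)$, we have $w(\varepsilon)\in H$ for all small $\varepsilon$.*

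Call $\varphi_j$ *flat* if it depends only on $\xi$. Suppose first that at most $d-1$ of the functions are flat. Then two distinct points of $\{0,1\}^d$ lie on the same side of every flat strip. Their midpoint $\bar\xi$ avoids these strips and has $q(\bar\xi)\le-1/4$.

The section of $C$ at $\xi=\bar\xi$ is a ball of radius at least $\sqrt B/2$, whose center is bounded independently of $B$. The nonflat strips have width at most $1$ in this section. For large $B$, Lemma 2.3 gives $(\bar\xi,z)\in H$ whenever $\|z\|\le10$.

Next, $C$ contains the integer points $(v,2v_1v_2(1,1),1)$ for $v\in\{0,1\}^d$. As $\xi'=(3\xi^*-\bar\xi)/2$ lies in $[0,1]^d$, there is a point $(\xi',z')\in H$ with $\|z'\|\le3$. For small $\varepsilon$ we can write $w(\varepsilon)=\frac13(\bar\xi,z)+\frac23(\xi',z')$ with $\|z\|\le10$. This proves the claim in this case.

Otherwise at most one function is not flat. Call it $\varphi$, taking $\varphi=0$ if there is none. Points with integer $\xi$ avoid all flat strips. The point $w(\varepsilon)$ is the average of the points obtained from it by giving $\xi_3,\dots,\xi_d$ values in $\{0,1\}$, so it suffices to treat each of these. Fix such values and omit those coordinates.

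Let $a_{jk}=(j,k,jk\,b,0)\in C$ for $j,k\in\{0,1\}$. The points $a_{00},a_{10},a_{01}$ and $(0,0,0,1)$ are integer points of $C$. For small $\varepsilon$, the point $w(\varepsilon)$ is a convex combination of these four and $a_{11}$. So we may assume that $a_{11}\in S_\varphi$.

Let $\pi\in\mathbb Z^2$ and $N\in\mathbb Z$ be the coefficients of $\eta$ and $h$ in $\varphi$. Then
$$\varphi(a_{10})+\varphi(a_{01})-\varphi(a_{00})+\langle\pi,b\rangle=\varphi(a_{11})\in(0,1).$$
Hence $\pi_1+\pi_2$ is odd, so $\pi$ is not parallel to $e$ and $|\langle\pi,b\rangle|\ge5/2$. It follows that the integers $\varphi(a_{00}),\varphi(a_{10}),\varphi(a_{01})$ are not all in $\{0,1\}$. Name these three points $a,a',a''$ so that a neighborhood of $a$ misses $S_\varphi$.

Let $u\ne0$ be the orthogonal projection of $e$ onto $\pi^\perp$. Since $\langle e,u\rangle=\|u\|^2$,
$$\mu_0:=\tfrac16\big(\|u\|^2+\|3e-u\|^2\big)=\tfrac32-\tfrac23\|u\|^2<\tfrac32.$$
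Given $\mu>\mu_0$, choose $\mu'$ with $2\mu'>\|u\|^2$ and $2(3\mu-\mu')>\|3e-u\|^2$. Put
$$D=\big(0,\ \varepsilon u-N\mu'\varepsilon^2\pi/\|\pi\|^2,\ \mu'\varepsilon^2\big).$$
By the choice of $\mu'$, the points $a'+D$ and $a+(0,3\varepsilon e,3\mu\varepsilon^2)-D$ lie in $C$ for small $\varepsilon$. The first avoids $S_\varphi$ because $\varphi(a'+D)=\varphi(a')\in\mathbb Z$. The second avoids it because it is close to $a$. The average of these two points and $a''$ is $w(\varepsilon)$. This proves Claim 1.

*Claim 2. For every $\mu\in(0,3/2)$, some $t$-branch hull excludes $w(\varepsilon)$ for all small $\varepsilon$.*

Take $\pi=(k+1,k)$ with $k\ge1$ so large that $\langle\pi,e\rangle/\|\pi\|>\sqrt{2\mu/3}$. Use the $t$ functions $\xi_1,\dots,\xi_d$ and $\varphi=\langle\pi,\eta\rangle-(5k+2)\xi_2$. Implied constants may now depend on $k$ and $B$.

Consider a point of $C$ outside these strips, and let $v\in\{0,1\}^d$ be nearest to $\xi$. No $\xi_j$ lies in $(0,1)$, so $\|\xi-v\|_1\le q(\xi)$. The inequality $F\le0$ then gives
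$$h\ge0,\qquad\xi=v+O(h),\qquad\|\eta-v_1v_2b\|\le\sqrt{2h}+O(h).$$

Suppose that $h$ is below a small constant. Then $v_1v_2=1$ is impossible, as $\varphi$ would be close to $1/2$. If $v_2=0$, then $\varphi$ is close to $0$, hence at most $0$, and so $\langle\pi,\eta\rangle\le(5k+2)\xi_2\le0$. It follows that
$$\langle\pi,\eta\rangle/\|\pi\|\le v_2\sqrt{2h}+O(h).\tag{10}$$
For larger $h$, (10) holds because $C$ is bounded.

Suppose that $w(\varepsilon)$ is a convex combination of such points. The average of $h$ is $\mu\varepsilon^2$, and the average of $v_2=v_2^2$ is $1/3+O(\varepsilon^2)$. Averaging (10) and using the Cauchy-Schwarz inequality gives
$$\varepsilon\langle\pi,e\rangle/\|\pi\|\le\varepsilon\sqrt{2\mu/3}+O(\varepsilon^2),$$
which is false for small $\varepsilon$. This proves Claim 2, and the two claims prove Theorem 1.5(a). □

For the other examples let $p\ge2$. There exist badly approximable $(p-1)$-tuples, that is, reals $\alpha_j$ with $\inf_{k\ge1}k^{1/(p-1)}\max_j\operatorname{dist}(k\alpha_j,\mathbb Z)>0$ [13, Chapter II]. Let $\zeta$ be the unit vector along $(1,\alpha_1,\dots,\alpha_{p-1})$, and put $\delta(\pi)=\operatorname{dist}(\pi,\mathbb R\zeta)$. Then for some $c_0>0$,
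$$\delta(\pi)\ge c_0\|\pi\|^{-1/(p-1)}\qquad(\pi\in\mathbb Z^p\setminus\{0\}).\tag{11}$$
On the other hand, Dirichlet's theorem gives integer vectors $\pi$ with $\langle\pi,\zeta\rangle>0$ and $\delta(\pi)$ arbitrarily small. We also note that
$$\langle\pi,x\rangle=1\quad\Longrightarrow\quad\langle\pi,\zeta\rangle\langle\zeta,x\rangle\ge1-\delta(\pi)\|x\|.\tag{12}$$

Both curves below tend to $0$, with $x$ a positive multiple of $\zeta$. Up to replacing $\varphi$ by $1-\varphi$, the only strips that meet them arbitrarily close to $0$ have
$$\varphi=\langle\pi,x\rangle,\qquad\langle\pi,\zeta\rangle>0.\tag{13}$$

**Example 4.2** (the critical exponent)**.** Take two continuous variables $y,h$, and let
$$C=\{F\le0\},\qquad F(x,y,h)=y^2+\max\{\langle\zeta,x\rangle,y^2\}-h+\epsilon\|(x,h)\|^\sigma,$$
with $0<\epsilon<c_0/16$. The function $F$ is convex and coercive and takes negative values. Since $\sigma\ge2$, the parallelogram law gives
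$$\left\|\tfrac{a+b}2\right\|^\sigma+\left\|\tfrac{a-b}2\right\|^\sigma\le\tfrac12\big(\|a\|^\sigma+\|b\|^\sigma\big).$$
Together with the term $y^2$, this shows that $-F$ is at least a positive constant times $r^\sigma$ at the midpoint of any chord of $C$ of length at least $r$, for $r\le1$. As $F$ is Lipschitz on $C$, the set $C$ is a strictly convex body with $\liminf_{r\to0}\omega(r)/r^\sigma>0$.

For $z\in\mathbb Z^p$, the value $\min_{y,h}F(z,y,h)$ is negative if $z=0$, and strictly increasing in $\epsilon$ otherwise. By avoiding countably many $\epsilon$ we make all these values nonzero. Then $C$ is transversal to $\mathbb R^{p+2}$.

For $0<\gamma<1$ let $w(y)=(y^2\zeta,y,(2+\gamma)y^2)$, which lies in $C$ for small $y>0$. Fix $\varphi$ as in (13), and put $\tau=\varphi(w(y))=y^2\langle\pi,\zeta\rangle$.

Let $\vartheta\in(0,\frac\pi2)$ be the angle between the vectors $\pi$ and $\zeta$. Write $\zeta=\hat\pi\cos\vartheta+e\sin\vartheta$, where $\hat\pi=\pi/\|\pi\|$ and $e$ is a unit vector orthogonal to $\pi$. By (11), $\sin\vartheta\ge c_0\|\pi\|^{1-\sigma}$. Put
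$$b=\frac1{\|\pi\|}\Big(\hat\pi-e\cos\vartheta,\ 0,\ 1-\tfrac12\sin\vartheta\Big).$$
Then $\varphi(b)=1$, $\|b\|\le2/\|\pi\|$ and $0\le\langle\zeta,b_x\rangle\le(1-\sin\vartheta)/\|\pi\|$. Since $\sigma\le3$,
$$F(b)\le-\frac{\sin\vartheta}{2\|\pi\|}+\frac{8\epsilon}{\|\pi\|^\sigma}<0.$$

The point $a=w(y)-\tau b$ has $\varphi(a)=0$ and $F(a)\le(\cos\vartheta-\gamma)y^2+o(y^2)$. If $\gamma>\cos\vartheta$, then $a$ and $a+b$ lie in $C$ for small $y$, and
$$w(y)=(1-\tau)a+\tau(a+b)\in C^\varphi.$$
Thus for any finite list of splits there is $\gamma<1$ such that the list retains $w(y)$ for all small $y$.

Now fix $\gamma<1$ and let $R=\max_{a\in C}\|a\|$. Choose $\varphi$ as in (13) with $R\delta(\pi)<1-\gamma$. If $w(y)\in C^\varphi$ and $y$ is small, then $w(y)=(1-\tau)a+\tau b$ for some $a,b\in C$ with $\varphi(a)=0$ and $\varphi(b)=1$. We have $a_y=y+O(y^2)$, $a_h\ge2a_y^2$ and $b_h\ge\langle\zeta,b_x\rangle$. By (12),
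$$(2+\gamma)y^2=(1-\tau)a_h+\tau b_h\ge(3-R\delta(\pi))y^2-O(y^3).$$
This is false for small $y$, which proves Theorem 1.5(b). □

**Example 4.3** (failure of transversality)**.** Take one continuous variable $y$ and the ball
$$C=\{(x,y):\|x\|^2+y^2\le2\langle\zeta,x\rangle\}.$$
For $\mu\ge1$ let $w(y)=(\mu y^2\zeta,y)$, which lies in $C$ for small $y>0$. Fix $\varphi$ as in (13), and put $\tau=\mu y^2\langle\pi,\zeta\rangle$.

There is $b=(b_x,0)\in\operatorname{int}C$ with $\varphi(b)=1$ and $\langle\pi,\zeta\rangle\langle\zeta,b_x\rangle<1$. If $\langle\pi,\zeta\rangle>1/2$, take $b_x=\pi/\|\pi\|^2$. Otherwise take the point of $\{\langle\pi,x\rangle=1\}$ nearest to $\zeta$, which is at distance less than $1$ from $\zeta$.

The point $a=w(y)-\tau b$ has $\varphi(a)=0$ and
$$\langle\zeta,a_x\rangle=\mu y^2\big(1-\langle\pi,\zeta\rangle\langle\zeta,b_x\rangle\big).$$
So for each large $\mu$ and all small $y$, both $a$ and $a+b$ lie in $C$, and $w(y)\in C^\varphi$.

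Conversely, given $\mu$, choose $\varphi$ as in (13) with $\delta(\pi)<1/(4\mu)$. Suppose that $w(y)=(1-\tau)a+\tau b$ with $a,b\in C$, $\varphi(a)=0$ and $\varphi(b)=1$. Then $\langle\zeta,a_x\rangle\ge a_y^2/2$ and (12) give
$$\mu y^2\ge y^2/2+\mu y^2(1-2\delta(\pi))-O(y^3).$$
This is false for small $y$, which proves Theorem 1.5(c). □

## 5. Observation and Open Questions

The convex hull of finitely many compact conic quadratic representable sets is conic quadratic representable [2]. So, by the argument of [6, Corollary 1.5], the closures in Theorems 1.2 and 1.4 are conic quadratic representable whenever $C$ is.

We have not combined the two extensions. For the cross closure of $C\cap P$, the hull after the first split can have faces of higher dimension, and Lemma 2.2 no longer applies. We do not know whether this closure is always finitely defined when $p=n$. We also do not know the least dimension in which Theorem 1.5(a) can hold; Example 4.1 gives dimension five for $t=3$.

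## Appendix A: Bounding the Multipliers

*Proof of Lemma 3.3.* Let $w\in K\setminus K^\varphi$. We first find a certificate and then reduce it.

*Existence.* Since $K^\varphi$ is compact and convex, there is an affine $f$ that is negative at $w$ and positive on $K^\varphi$. The compact convex set $\{(\varphi(a),f(a)):a\in K\}$ misses the quadrant $(-\infty,0]^2$. Strict separation gives a nonnegative combination of $\varphi$ and $f$ that is positive on $K$. By compactness we may take the coefficient of $f$ to be positive. Thus $f+\alpha\varphi\ge0$ on $K$ for some $\alpha\ge0$. Similarly, $f+\beta(1-\varphi)\ge0$ on $K$ for some $\beta\ge0$. As $f(w)<0$, both $\alpha$ and $\beta$ are positive. Scale so that $\alpha+\beta=1$.

Because $P$ meets $\operatorname{int}C$, Lagrangian duality [12, Theorem 28.2] writes every affine function nonnegative on $K$ as a nonnegative combination of the $s_j$ plus an affine function nonnegative on $C$. Hence
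$$f+\alpha\varphi=\sum_j\lambda_js_j+c,\qquad f+\beta(1-\varphi)=\sum_j\lambda_j's_j+c',$$
with $\lambda,\lambda'\ge0$ and $c,c'\ge0$ on $C$. Subtracting gives a certificate with $u=\lambda-\lambda'$. Since $u^+\le\lambda$, its cut satisfies $\ell(w)\le f(w)<0$.

*Reduction.* Let $Y$ be the integer matrix whose $j$th column holds the coefficients of $y$ in $s_j$. As $\varphi$ does not involve $y$, we have $\|Yu\|\le\|c\|+\|c'\|$. Let $O$ be a closed orthant containing $u$. The rational cone $R=O\cap\ker Y$ is generated by finitely many integer vectors, which we fix once for each orthant.

Among all $u^0\in O$ with $u-u^0\in R$, choose one of least $\ell_1$-norm. No nonzero element of $R$ has its support within that of $u^0$, since a small multiple of it could be subtracted. So $u^0$ lies in a face of $O$ that meets $\ker Y$ only at $0$. On the unit sphere of such a face, $\|Y\cdot\|$ has a positive minimum. There are finitely many orthants and faces, so
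$$\|u^0\|\le\Gamma_0\|Yu^0\|=\Gamma_0\|Yu\|$$
for a constant $\Gamma_0$.

Write $u-u^0$ as a nonnegative combination of the generators of $R$, and round the coefficients down. This gives an integer vector $v\in R$ such that $\bar u=u-v$ lies in $O$ and
$$\|\bar u\|\le\Gamma_0(\|c\|+\|c'\|)+\Gamma_1$$
for a constant $\Gamma_1$.

Since $v$ is integer and $Yv=0$, the function $\bar\varphi=\varphi-\sum_jv_js_j$ is integral. It satisfies
$$\bar\varphi-\beta=\sum_j\bar u_js_j+c-c'.$$
Thus $(\bar\varphi,\beta,\bar u,c,c')$ is a certificate, and the bound on $\bar u$ gives (3). Finally, $\bar u$ and $v$ lie in the same orthant, so $\bar u^\pm\le u^\pm$. The cut of any certificate equals $\beta g+(1-\beta)g'-\beta(1-\beta)$. The new cut is therefore at most the old one on $P$, and it is negative at $w$. □
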